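# Generic Solvability of Coupled Systems of Parabolic Hemivariational Inequalities with Path Differentiable Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Clarke subdifferentials need not be upper semicontinuous, so existence theorems for systems of hemivariational inequalities assume separability, regularity or semicontinuity of the coupling. We remove these assumptions for generic loads. The principal part is the subdifferential of a convex function of compact type on a Hilbert space, and the initial state has finite energy. The potential is path differentiable and Lipschitz on bounded sets, jointly in time and state, with subgradients of linear growth. We prove that, for a residual set of square integrable loads, the evolution inequality has a solution even when Clarke's derivative is replaced by the smaller upper Dini derivative. For generic loads, this gives solutions of coupled systems with self-adjoint compact semigroups, and feasible pairs when the feedback has a Carathéodory selection of linear growth. Three counterexamples show that genericity, path differentiability and the selection hypothesis cannot be dropped. In particular, two heat equations coupled by a Lipschitz semialgebraic potential may have no local solution for smooth data.

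*2020 Mathematics Subject Classification.* 47J20; 34G25; 49J52; 35K86; 93B52.

*Keywords.* Evolution hemivariational inequalities, Partial Clarke subdifferential, Dini derivative, Minimizing movements, Baire category, Feasible pairs.

## 1. Introduction

Hemivariational inequalities are the weak form of nonmonotone and possibly multivalued laws, such as those of semipermeable media and frictional contact; see [20, 21]. Their feedback control was studied by Huang, Liu and Zeng [16]. Ceng, Liu, Yao and Yao [11] carried that study over to systems whose components share one nonsmooth potential. This paper concerns the existence of solutions when the components really interact through that potential.

Let $I=[0,T]$, let $V_1,\dots,V_m$ be separable Hilbert spaces, and let $A_i$ generate a compact $C_0$-semigroup on $V_i$. For a locally Lipschitz functional $J(t,\cdot)$ on $H=V_1\times\dots\times V_m$, write $J_i^\circ$ and $\partial_iJ$ for Clarke's derivative and subdifferential in the $i$-th variable, the others being frozen. Given a load $h=(h_1,\dots,h_m)\in L^2(I,H)$, we consider the system

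$$
\begin{cases}
\langle x_i'(t)-A_ix_i(t)-h_i(t),v_i\rangle+J_i^\circ(t,x(t);v_i)\ge0,&\text{a.e. }t\in I,\ \forall v_i\in V_i,\\
x_i(0)=x_i^0,&i=1,\dots,m,
\end{cases}\tag{1}
$$

and the feedback control system

$$
\begin{cases}
\langle x_i'(t)-A_ix_i(t)-B_iu_i(t)-h_i(t),v_i\rangle+J_i^\circ(t,x(t);v_i)\ge0,&\text{a.e. }t\in I,\ \forall v_i\in V_i,\\
u_i(t)\in\mathcal U_i(t,x(t)),&\text{a.e. }t\in I,\\
x_i(0)=x_i^0,&i=1,\dots,m.
\end{cases}\tag{2}
$$

Here $B_i$ is a bounded linear operator from a Hilbert space $U_i$ to $V_i$, and $\mathcal U_i$ is a multimap with values in $U_i$. The sign convention of [11] is obtained by replacing $J$ with $-J$.

The results of [11], where $m=2$, rest on the hypothesis

$$
J(t,x_1,x_2)+J(t,y_1,y_2)=J(t,x_1,y_2)+J(t,y_1,x_2).\tag{3}
$$

Taking $y_1=y_2=0$ shows that $J$ is then a function of $(t,x_1)$ plus a function of $(t,x_2)$, so (1) splits into two independent problems. The hypothesis is there because $\partial_1J$ need not be upper semicontinuous in $x_2$. The other existence theorems known to us also exclude this difficulty by assumption. For stationary systems, Repovš and Varga [22] use regular potentials. Bai, Migórski, Nguyen and Peng [5] assume upper semicontinuity in the frozen variable, and Bai, Costea and Zeng [4] keep the coupling outside the Clarke terms. For evolution inclusions, Aigner, Simsen and Waurick [1] require Hausdorff continuous couplings.

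We approach (1) and (2) through a stronger inequality, which does not depend on any splitting of $H$. Let

$$
J^+(t,x;v)=\limsup_{\lambda\downarrow0}\frac{J(t,x+\lambda v)-J(t,x)}{\lambda}
$$

be the upper Dini derivative. It equals the ordinary directional derivative whenever the latter exists. For a convex function $\varphi$ and a Carathéodory map $G$, we seek $x\in W^{1,2}(I,H)$ such that

$$
\begin{cases}
\langle x'(t)-G(t,x(t))-h(t),w-x(t)\rangle+\varphi(w)-\varphi(x(t))\\
\qquad\qquad+\,J^+(t,x(t);w-x(t))\ge0,\qquad\text{a.e. }t\in I,\ \forall w\in H,\\
x(0)=x^0.
\end{cases}\tag{4}
$$

The theory of nonconvex gradient flows does not give (4). Rossi and Savaré [23] and Mielke, Rossi and Savaré [19] obtain solutions for the limiting subdifferential and for other operators with closed graph. Drusvyatskiy, Ioffe and Lewis [15] obtain descent curves for the limiting slope. These results do not give (1) either, since limiting subgradients need not belong to $\partial_1J\times\dots\times\partial_mJ$. An example is $\min\{|x_1|,|x_2|\}$ at the origin.

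Our main result is Theorem 3.6. It assumes that $\varphi$ is of compact type, that $\varphi(x^0)<\infty$, that $J$ is Lipschitz on bounded sets and path differentiable in $(t,x)$, and that $G$ and the subgradients of $J$ in $x$ grow at most linearly. It states that (4) is solvable for a residual set of loads in $L^2(I,H)$. Moreover, every load can be made solvable by a change of arbitrarily small norm on a set of times of arbitrarily small measure. Path differentiability holds for regular functions, differences of continuous convex functions, locally Lipschitz semialgebraic functions, and the corresponding integral functionals. For self-adjoint $A_i$ we deduce generic solvability of (1), and also of (2) if the feedback has a Carathéodory selection of linear growth.

Existence for all loads is false in this class. It fails for the heat model of [11] with a semialgebraic potential and a $C^\infty$ load. Without path differentiability, or with a merely upper semicontinuous feedback, it can fail on a nonempty open set of loads.

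The proof combines several known tools. We use De Giorgi's minimizing movements [2], and we derive strong convergence of velocities from a chain rule as in [8, 23]. We also use the aiming rule of Krasovskii and Subbotin [18] and the Baire category method, which was brought to differential inclusions in [10, 14]. The new step is to show that a small control forces the continuous dynamics through the nodes of a discrete solution. Baire's theorem then yields trajectories that discrete solutions of step $\tau$ approximate with error $o(\tau)$ along a sequence $\tau\to0$. At this accuracy the discrete minimality passes to the limit and gives (4).

Section 2 collects the tools and describes the physical model. Section 3 proves the existence of solutions and feasible pairs. Section 4 contains the three counterexamples.

## 2. Preliminaries and Physical Models

All Hilbert spaces are real and separable, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $\mathcal H=L^2(I,H)$ with norm $\|\cdot\|$, and $\mathcal C=C(I,H)$ with norm $\|\cdot\|_\infty$. A set is *residual* if it contains a countable intersection of dense open sets.

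For a locally Lipschitz function $F$ on a Hilbert space $X$, Clarke's derivative and subdifferential are

$$
F^\circ(p;d)=\limsup_{q\to p,\ \lambda\downarrow0}\frac{F(q+\lambda d)-F(q)}{\lambda},\qquad
\partial F(p)=\{\zeta:\langle\zeta,d\rangle\le F^\circ(p;d)\ \ \forall d\in X\}.
$$

For a convex function, $\partial$ denotes the subdifferential of convex analysis.

**Lemma 2.1.** ([12]). *Let $F:X\to\mathbb R$ be locally Lipschitz.*

(i) *The set $\partial F(p)$ is nonempty, convex, weakly compact and bounded by any local Lipschitz constant of $F$. Its support function is $F^\circ(p;\cdot)$.*

(ii) *For $p,q\in X$, one has $F(q)-F(p)=\langle\zeta,q-p\rangle$ for some subgradient $\zeta$ at a point of the segment $[p,q]$.*

(iii) *Let $\Omega$ be a bounded open subset of a Euclidean space. Let $f:\Omega\times\mathbb R^m\to\mathbb R$ be measurable in the first variable and locally Lipschitz in the second. Assume that $f(\cdot,0)\in L^1(\Omega)$ and $|\zeta|\le c(1+|a|)$ for $\zeta\in\partial f(y,a)$. Then $\Phi(x)=\int_\Omega f(y,x(y))\,dy$ is Lipschitz on bounded subsets of $L^2(\Omega,\mathbb R^m)$, and every $\xi\in\partial\Phi(x)$ satisfies $\xi(y)\in\partial f(y,x(y))$ a.e.*

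**Lemma 2.2.** ([9, Lemme 3.3]). *Let $\varphi$ be proper, convex and lower semicontinuous on $H$. If $z\in W^{1,2}(a,b;H)$, $\eta\in L^2(a,b;H)$ and $\eta\in\partial\varphi(z)$ a.e., then $\varphi\circ z$ is absolutely continuous on $[a,b]$ and $(\varphi\circ z)'=\langle\eta,z'\rangle$ a.e.*

**Lemma 2.3.** ([3, 9]). *Let $F$ be either Lipschitz on bounded subsets of $X$, or proper, convex and lower semicontinuous. Suppose that bounded measurable functions $p_k:[a,b]\to X$ converge uniformly to $p$, that $\zeta_k\rightharpoonup\zeta$ in $L^2(a,b;X)$, and that $\zeta_k\in\partial F(p_k)$ a.e. Then $\zeta\in\partial F(p)$ a.e.*

**Theorem 2.4.** ([17, Theorem 21.6]). *The image of a Borel set under a continuous map between Polish spaces has the Baire property. In particular, it is either residual or meager in some nonempty open set.*

The following class of functions was studied by Valadier [24] and by Borwein and Moors [7]. The name is taken from [6].

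**Definition 2.5.** A locally Lipschitz function $F:X\to\mathbb R$ is *path differentiable* if every absolutely continuous curve $p:[a,b]\to X$ satisfies

$$
F^\circ(p(t);p'(t))=-F^\circ(p(t);-p'(t))\quad\text{for a.e. }t.\tag{5}
$$

By Lemma 2.1(i), (5) says that $\langle\zeta,p'(t)\rangle$ has the same value for all $\zeta\in\partial F(p(t))$. This value is then $(F\circ p)'(t)$.

Path differentiable functions form a vector space. It contains every Clarke regular function, because for such a function $F^\circ(p;\pm p')=\pm(F\circ p)'$ wherever $p$ and $F\circ p$ are differentiable. Hence it contains all differences of continuous convex functions. On $\mathbb R^m$ it also contains all locally Lipschitz semialgebraic functions [13, Theorem 5.8].

**Lemma 2.6.** *Let $\Omega$ be bounded and open, and let $j:\mathbb R^m\to\mathbb R$ be path differentiable with*

$$
|\zeta|\le c(1+|a|)\quad\text{for all }a\in\mathbb R^m,\ \zeta\in\partial j(a).\tag{6}
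$$

*Then $J(x)=\int_\Omega j(x(y))\,dy$ is Lipschitz on bounded sets and path differentiable on $L^2(\Omega,\mathbb R^m)$, and its subgradients grow at most linearly.*

*Proof.* By Lemma 2.1(iii), only path differentiability needs proof. Let $x$ be an absolutely continuous curve in $L^2(\Omega,\mathbb R^m)$. Integrating a jointly measurable representative of $x'$, we may assume that $x(\cdot,y)$ is absolutely continuous for a.e. $y$. By (5) and Fubini's theorem, for a.e. $t$ the set $\langle\partial j(x(t,y)),x'(t,y)\rangle$ is a singleton for a.e. $y$. For such $t$, Lemma 2.1(iii) shows that $\langle\partial J(x(t)),x'(t)\rangle$ is a singleton. $\square$

Our model is the system of heat equations

$$
\begin{cases}
\partial_tx_i-\kappa_i\Delta x_i+\xi_i=h_i,\quad\xi_i\in\partial_ij(x_1,\dots,x_m)&\text{a.e. in }(0,T)\times\Omega,\\
x_i=0&\text{on }(0,T)\times\partial\Omega,\\
x_i(0,\cdot)=x_i^0,&i=1,\dots,m,
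\end{cases}\tag{7}
$$

with conductivities $\kappa_i>0$. Here $x_i$ is the temperature of the $i$-th medium, $h_i$ is an external source, and $\xi_i$ is the heat withdrawn by a semipermeability or thermostat law. In the example of [11], $\Omega=(0,\pi)$ and the potential is a sum of functions of one temperature. If instead the switching threshold for one medium depends on the temperature of another, one is led to potentials built from several temperatures by sums, maxima and minima. These are usually neither separable nor regular, but Lemma 2.6 applies whenever they are locally Lipschitz, semialgebraic and satisfy (6).

## 3. The Existence of Solutions and Feasible Pairs

We first treat (4) in an arbitrary Hilbert space $H$, and then return to (1) and (2). In this section $\partial J(t,x)\subset\mathbb R\times H$ is the Clarke subdifferential in both variables. We impose the following conditions, with a constant $c_0>0$.

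(Hφ) $\varphi:H\to[0,+\infty]$ is convex and lower semicontinuous, the sets $\{x:\varphi(x)+|x|\le c\}$ are compact, and $\varphi(x^0)<\infty$.

(HJ1) $J:\mathbb R\times H\to\mathbb R$ is Lipschitz on bounded sets, and $|\xi|\le c_0(1+|x|)$ whenever $t\in I$ and $(\alpha,\xi)\in\partial J(t,x)$.

(HJ2) $J$ is path differentiable on $\mathbb R\times H$.

(HG) $G:I\times H\to H$ is measurable in $t$ and continuous in $x$, and $|G(t,x)|\le g_0(t)+c_0|x|$ with $g_0\in L^2(I)$.

These conditions are in force in Lemmas 3.2–3.5.

**Definition 3.1.** A function $z\in W^{1,2}(a,b;H)$ is a *relaxed solution* on $[a,b]\subset I$ with load $h$ if there are square integrable functions $\eta,\alpha,\xi$ such that, almost everywhere,

$$
\eta\in\partial\varphi(z),\qquad(\alpha,\xi)\in\partial J(t,z),\tag{8}
$$

$$
z'+\eta+\xi=h+G(t,z).\tag{9}
$$

Put $E(t,x)=\varphi(x)+J(t,x)$. By Lemma 2.2 and (HJ2),

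$$
E(b,z(b))-E(a,z(a))=\int_a^b\big(\alpha+\langle\eta+\xi,z'\rangle\big)\,dt\tag{10}
$$

for every $z\in W^{1,2}(a,b;H)$ and all square integrable selections (8), whether or not they satisfy (9).

We next introduce the minimizing movement scheme. A *step* is a number $\tau=T/N\le1/(4c_0)$ with $N\in\mathbb N$. Set $t_n=n\tau$, $I_n=[t_{n-1},t_n)$ and $x_0=x^0$. For $n=1,\dots,N$, let $x_n$ be any minimizer of

$$
\Phi_n(w)=E(t_n,w)-\langle f_n,w-x_{n-1}\rangle+\frac{|w-x_{n-1}|^2}{2\tau},\qquad
f_n=\frac1\tau\int_{I_n}\big(h(t)+G(t,x_{n-1})\big)\,dt.\tag{11}
$$

Minimizers exist by (Hφ), since Lemma 2.1(ii) gives $J(t,w)\ge J(t,0)-c_0(1+|w|)|w|$. The piecewise affine function $\hat x$ with $\hat x(t_n)=x_n$ is called a *discrete solution* with step $\tau$ and load $h$. Its derivative on $I_n$ is $v_n=(x_n-x_{n-1})/\tau$.

Let $\varphi(w)<\infty$ and $0<\lambda\le1$. Comparing $x_n$ with $x_n+\lambda(w-x_n)$ and using the convexity of $\varphi$, we get

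$$
\begin{aligned}
\langle v_n-f_n,w-x_n\rangle&+\varphi(w)-\varphi(x_n)\\
&+\frac{J(t_n,x_n+\lambda(w-x_n))-J(t_n,x_n)}{\lambda}+\frac{\lambda}{2\tau}|w-x_n|^2\ge0.
\end{aligned}\tag{12}
$$

As $\lambda\downarrow0$, the upper limit of the quotient is at most $J^\circ((t_n,x_n);(0,w-x_n))$. This is the support function of the projection of $\partial J(t_n,x_n)$ onto $H$, evaluated at $w-x_n$. The convex sum rule therefore gives $\eta_n,\alpha_n,\xi_n$ with

$$
v_n+\eta_n+\xi_n=f_n,\qquad\eta_n\in\partial\varphi(x_n),\qquad(\alpha_n,\xi_n)\in\partial J(t_n,x_n).\tag{13}
$$

We write $\bar f$ and $\bar\eta$ for the step functions equal to $f_n$ and $\eta_n$ on $I_n$. The first lemma contains the standard part of the argument.

**Lemma 3.2.** (i) *For each $R$ there is $C$ such that every relaxed solution on an interval $[a,b]\subset I$ with $\|h\|+|z(a)|+\varphi(z(a))\le R$ satisfies*

$$
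\sup_{[a,b]}\big(|z|+\varphi(z)\big)+\|z'\|_{L^2(a,b;H)}+\|\eta\|_{L^2(a,b;H)}\le C.\tag{14}
$$

*The same holds for discrete solutions, with $[a,b]=I$, $z=\hat x$ and $\eta=\bar\eta$.*

(ii) *Let $h^k\rightharpoonup h$ in $\mathcal H$. Let $z^k$ be relaxed solutions on $I$ starting at $x^0$, or discrete solutions with steps tending to zero, with loads $h^k$. Then a subsequence converges in $\mathcal C$, and weakly in $W^{1,2}(I,H)$, to a relaxed solution with load $h$.*

(iii) *If $a\in[0,T)$, $\varphi(z_a)<\infty$ and $h\in\mathcal H$, there is a relaxed solution on $[a,T]$ with $z(a)=z_a$. Hence every relaxed solution can be continued up to time $T$.*

*Proof.* (i) Fix $x_*$ and $\eta_*\in\partial\varphi(x_*)$. Monotonicity of $\partial\varphi$, together with (9) or (13), gives

$$
|z-x_*|'\le|h+G(t,z)-\xi-\eta_*|,\qquad|x_n-x_*|\le|x_{n-1}-x_*|+\tau|f_n-\xi_n-\eta_*|.
$$

By Gronwall's lemma and the growth conditions, $z$ and $x_n$ are bounded. So are $(\alpha,\xi)$ and $(\alpha_n,\xi_n)$. Multiplying (9) by $z'$ and (13) by $\tau v_n$, we find

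$$
|z'|^2+(\varphi\circ z)'\le|h+G(t,z)-\xi|\,|z'|,\qquad
\tau|v_n|^2+\varphi(x_n)-\varphi(x_{n-1})\le\tau|f_n-\xi_n|\,|v_n|.
$$

These inequalities bound the velocities in $L^2$ and the values of $\varphi$. The equations then bound $\eta$ and $\bar\eta$.

(ii) By (14), (Hφ) and the Ascoli theorem, a subsequence converges to some $z$ in the stated sense, and the selections converge weakly in $L^2$. Dominated convergence handles $G$. In the discrete case, averaging over the intervals $I_n$ is an orthogonal projection that tends strongly to the identity. Hence

$$
\bar f^k\rightharpoonup h+G(\cdot,z)\ \text{ in }\mathcal H,\quad\text{with strong convergence if }h^k\to h.\tag{15}
$$

Lemma 2.3 now allows us to pass to the limit in (8)–(9) or in (13).

(iii) Apply (ii) to the scheme on $[a,T]$ started at $z_a$. Continuation is possible because $\varphi$ is finite at the endpoint of a relaxed solution, by Lemma 2.2. $\square$

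Relaxed solutions are not unique. Nevertheless, during one step, all of those issued from a node move with almost the discrete velocity.

**Lemma 3.3.** *Let $\hat x^k$ be discrete solutions with steps $\tau_k\to0$ and loads $h^k\to h$ in $\mathcal H$, and suppose that $\hat x^k\to x$ in $\mathcal C$. For all $k$ and $n$, let $z_n^k$ be any relaxed solution on $[t_{n-1}^k,t_n^k]$ with load $h$ and initial value $x_{n-1}^k$. Then*

$$
\sum_n\int_{I_n^k}|(z_n^k)'(t)-v_n^k|^2\,dt\to0.
$$

*Proof.* We omit the index $k$ where possible. Let $z=z_n$ and $w=z_n'$ on $I_n$, and put $v=\hat x'$ and $\tilde f=h+G(\cdot,z)$. Let $\eta,\alpha,\xi$ be obtained by piecing together the selections of the $z_n$. By Lemma 3.2(i), the functions $z,\alpha,\xi$ are uniformly bounded, and $v,\bar f,\tilde f$ are bounded in $\mathcal H$.

By (9) and (10),

$$
E(t_n,z_n(t_n))=E(t_{n-1},x_{n-1})+\int_{I_n}\big(\alpha+\langle\tilde f-w,w\rangle\big)\,dt.
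$$

Also $|z_n(t_n)-x_{n-1}|^2\le\tau\int_{I_n}|w|^2$. Insert these relations in $\Phi_n(x_n)\le\Phi_n(z_n(t_n))$ and sum over $n$. This gives

$$
\tfrac12\|v\|^2+\tfrac12\|w\|^2\le E(0,x^0)-E(T,x_N)+\int_I\big(\alpha+\langle\bar f,v\rangle+\langle\tilde f-\bar f,w\rangle\big)\,dt.\tag{16}
$$

Hence $w$ is bounded in $\mathcal H$. Since $|z-x_{n-1}|\le\sqrt\tau\,\|w\|$ on $I_n$, it follows that $z\to x$ uniformly. By dominated convergence and (15), both $\tilde f$ and $\bar f$ converge in $\mathcal H$ to $f=h+G(\cdot,x)$.

Every subsequence has a further subsequence along which $w,\eta,\alpha,\xi$ converge weakly to some $w_\infty,\eta_\infty,\alpha_\infty,\xi_\infty$. By Lemma 2.3, the last three functions satisfy (8) along $x$. Moreover $\eta_\infty+\xi_\infty=f-w_\infty$. We may therefore apply (10) to $x$ with these selections:

$$
E(T,x(T))-E(0,x^0)=\int_I\big(\alpha_\infty+\langle f-w_\infty,x'\rangle\big)\,dt.
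$$

Since $E$ is lower semicontinuous and $v\rightharpoonup x'$, (16) yields

$$
\limsup\big(\|v\|^2+\|w\|^2\big)\le2\int_I\langle w_\infty,x'\rangle\,dt.
$$

Expanding the squares, we conclude that

$$
\limsup\big(\|v-x'\|^2+\|w-x'\|^2\big)=\limsup\big(\|v\|^2+\|w\|^2\big)-2\int_I\langle w_\infty,x'\rangle\,dt\le0.
$$

Thus $\|w-v\|\to0$. $\square$

Let $\Gamma\subset\mathcal H\times\mathcal C$ be the set of pairs $(h,x)$ for which there are discrete solutions $\hat x^k\to x$ in $\mathcal C$ with steps $\tau_k\to0$ and loads $h^k\to h$ in $\mathcal H$. This set is closed. By Lemma 3.2, it projects onto all of $\mathcal H$, and $x$ is a relaxed solution with load $h$ whenever $(h,x)\in\Gamma$.

For $k\in\mathbb N$, let $W_k$ be the set of pairs $(h,x)\in\mathcal H\times\mathcal C$ for which some discrete solution, with step $\tau$, load $\tilde h$ and nodes $x_n$, satisfies

$$
\tau<\frac1k,\qquad\|\tilde h-h\|<\frac1k,\qquad\max_n|x(t_n)-x_n|<\frac\tau k.
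$$

Each $W_k$ is a union of open sets and is therefore open. The next lemma is the main step.

**Lemma 3.4.** *Let $(h,x)\in\Gamma$, $k\in\mathbb N$ and $\varepsilon>0$. There are a finite set $\mathcal F\subset\mathcal H$ and $\delta\in(0,\varepsilon]$ with the following properties.*

(i) *Every $u\in\mathcal F$ satisfies $\|u\|<\varepsilon$ and $\operatorname{meas}\{u\ne0\}<\varepsilon$.*

(ii) *For every $g\in\mathcal H$ with $\|g\|<\delta$, there are $u\in\mathcal F$ and $z\in\mathcal C$ such that*

$$
(h+u+g,z)\in\Gamma\cap W_k,\qquad\|z-x\|_\infty<\varepsilon.
$$

*Proof.* We may assume that $\varepsilon\le1/(3k)$. Let $C$ be the constant of Lemma 3.2(i) for $R=\|h\|+2+|x^0|+\varphi(x^0)$, and let $K$ be the compact set $\{w:|w|+\varphi(w)\le C\}$. Choose $\gamma\in L^2(I)$ such that

$$
|h(t)+G(t,w)-\xi|\le\gamma(t)\quad\text{whenever }w\in K,\ (\alpha,\xi)\in\partial J(t,w).
$$

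**Step 1.** *A reference solution and a family of small controls.*

Take a sequence of discrete solutions converging to $(h,x)$ as in the definition of $\Gamma$. Consider a member $\hat x$ of it, with step $\tau$ and load $\tilde h$. Let $\sigma_n$ be the supremum of $\int_{I_n}|z'-v_n|^2$ over all relaxed solutions $z$ on $[t_{n-1},t_n]$ with load $h$ and $z(t_{n-1})=x_{n-1}$. This number is finite by Lemma 3.2. Lemma 3.3, applied to nearly maximizing solutions, shows that $\sum_n\sigma_n\to0$ along the sequence.

Let $\theta\le1/2$ be the reciprocal of a positive integer, and put

$$
s_n=t_n-\theta\tau,\qquad Q_n=[s_n,t_n),\qquad Q=\bigcup_nQ_n,\qquad
d_n=\theta\tau|v_n|+\sqrt{\tau\sigma_n},\qquad\beta_n=\frac{d_n}{\theta\tau}.
$$

Let $z$ be a relaxed solution on $[t_{n-1},s_n]$ with load $h$ and $z(t_{n-1})=x_{n-1}$. It extends to $[t_{n-1},t_n]$, and $z(s_n)-x_n=\int_{t_{n-1}}^{s_n}(z'-v_n)\,dt-\theta\tau v_n$. Hence

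$$
|z(s_n)-x_n|\le d_n.\tag{17}
$$

With $\eta_n$ from (13), consider the controls

$$
u(t)=\eta_n-(\gamma(t)+\beta_n)e(t)\ \text{ on }Q_n,\qquad u(t)=0\ \text{ outside }Q,\tag{18}
$$

where $e:Q\to H$ is measurable and $|e|\le1$. If $\|\tilde h-h\|\le1$, they satisfy

$$
\|u\|\le C\sqrt\theta+\|\gamma\|_{L^2(Q)}+\Big(2C^2\theta+\frac2\theta\sum_n\sigma_n\Big)^{1/2},\qquad\operatorname{meas}Q=\theta T.
$$

We first fix $\theta$ small, and then fix $\hat x$ far along the sequence, so that all controls (18) have property (i) and

$$
\|\tilde h-h\|<\varepsilon,\qquad\|\hat x-x\|_\infty+2C\sqrt\tau+\tau<\varepsilon.\tag{19}
$$

**Step 2.** *A feedback with finitely many outcomes.*

Let $l\in\mathbb N$, and divide each $Q_n$ into $l$ sampling intervals of length $\rho=\theta\tau/l$. Since $K-K$ is compact, there is a finite subset $S_l$ of the unit ball such that

$$
\max_{e\in S_l}\langle e,r\rangle\ge|r|-1/l\quad\text{for all }r\in K-K.
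$$

Let $\mathcal F_l$ be the finite set of controls (18) in which $e$ takes values in $S_l$ and is constant on each sampling interval.

Fix $g$ with $\|g\|\le1$. We claim that there are $u\in\mathcal F_l$ and $z$ such that $(h+u+g,z)\in\Gamma$ and

$$
\langle e(s),z(s)-x_n\rangle\ge|z(s)-x_n|-1/l\tag{20}
$$

at the left endpoint $s$ of every sampling interval in $Q_n$, for every $n$.

For $i\in\mathbb N$, run the scheme (11) with the finer step $\rho/i$ and load $h+u+g$, choosing $e$ as the scheme proceeds. At a sampling time $s$, the discrete state has been determined by the load on $[0,s]$. This state lies in $K$, because the scheme can be continued to time $T$ with any continuation of $e$. We can therefore choose $e(s)\in S_l$ so that (20) holds for the discrete state.

There are only finitely many possible functions $e$, so one of them occurs for infinitely many $i$. By Lemma 3.2(ii), a subsequence of the corresponding discrete solutions converges uniformly. Its limit $z$ proves the claim.

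**Step 3.** *For all large $l$, every $z$ obtained in Step 2 with $\|g\|<1/l$ satisfies*

$$
\max_n|z(t_n)-x_n|<\tau/k.\tag{21}
$$

Suppose otherwise. Along a sequence $l\to\infty$ there are then $g_l,e_l,u_l,z_l$ for which (21) fails. By Lemma 3.2(ii), we may assume that $u_l\rightharpoonup u$ and that $z_l$ converges uniformly to a relaxed solution $z$ with load $h+u$. Clearly $u=0$ outside $Q$.

Fix $n$ and put $r_l=z_l-x_n$. By (14), $|z_l(t)-z_l(s)|\le C|t-s|^{1/2}$. Hence (20) gives

$$
\langle e_l,r_l\rangle\ge|r_l|-\omega_l\ \text{ on }Q_n,\qquad\omega_l=1/l+2C\sqrt{\theta\tau/l}\to0.
$$

On $Q_n$, the equation for $z_l$, with its selections $\eta$ and $\xi$, reads

$$
r_l'=-(\eta-\eta_n)+\big(h+G(t,z_l)-\xi\big)+g_l-(\gamma+\beta_n)e_l.
$$

By monotonicity of $\partial\varphi$ and the choice of $\gamma$,

$$
\tfrac12(|r_l|^2)'\le-\beta_n|r_l|+|g_l||r_l|+(\gamma+\beta_n)\omega_l.
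$$

Integrate over arbitrary subintervals of $Q_n$ and let $l\to\infty$. For $r=z-x_n$ we obtain $\frac12(|r|^2)'\le-\beta_n|r|$ a.e. on $Q_n$. Thus $|r|$ is nonincreasing, and it decreases at rate at least $\beta_n$ while it is positive. Consequently

$$
|z(t_n)-x_n|\le\big(|z(s_n)-x_n|-d_n\big)^+.
$$

If $z(t_{n-1})=x_{n-1}$, then (17) applies and gives $z(t_n)=x_n$. Since $z(0)=x_0$, induction shows that $z(t_n)=x_n$ for all $n$. This contradicts the failure of (21) for $z_l$.

Finally, fix a large $l\ge1/\varepsilon$ and set $\mathcal F=\mathcal F_l$ and $\delta=1/l$. For $\|g\|<\delta$, take $u$ and $z$ from Step 2. We have $\tau<1/k$ and $\|\tilde h-(h+u+g)\|<3\varepsilon\le1/k$, so (21) shows that $(h+u+g,z)\in W_k$. Also $\|z-\hat x\|_\infty\le2C\sqrt\tau+\tau$, and (19) gives $\|z-x\|_\infty<\varepsilon$. $\square$

**Lemma 3.5.** *If $(h,x)\in\Gamma\cap\bigcap_kW_k$, then $x$ solves (4).*

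*Proof.* There is a sequence of discrete solutions with steps $\tau\to0$, loads tending to $h$, and $\max_n|x(t_n)-x_n|=o(\tau)$. They converge uniformly to $x$. By (15), we may assume that $\bar f\to f=h+G(\cdot,x)$ almost everywhere.

Fix $t\in(0,T)$ such that $\bar f(t)\to f(t)$, the derivative $x'(t)$ exists, and (5) holds at $t$ for $J$ along the curve $s\mapsto(s,x(s))$. Almost every $t$ has these properties. Put $p=(t,x(t))$, $d=(1,x'(t))$ and $a=J^\circ(p;d)$. Since $J^\circ(p;-d)=-a$, the definition of $J^\circ$ gives

$$
J(q+sd)-J(q)=sa+o(s)\quad\text{as }q\to p,\ s\downarrow0.\tag{22}
$$

For each discrete solution, choose $n$ with $t\in I_n$ and put $s=t_n-t\in(0,\tau]$. Then

$$
x_n=x(t)+sx'(t)+o(\tau),\qquad x_{n-1}=x(t)+(s-\tau)x'(t)+o(\tau).
$$

In particular $v_n\to x'(t)$.

Fix $w$ with $\varphi(w)<\infty$ and $\mu>0$. Set $\lambda=\mu\tau$ and $q=(t,x(t)+\lambda(w-x(t)))$. We have

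$$
(t_n,x_n)=p+sd+o(\tau),\qquad(t_n,x_n+\lambda(w-x_n))=q+sd+o(\tau).
$$

Using the Lipschitz property of $J$, and applying (22) at both $q$ and $p$, we obtain

$$
\frac{J(t_n,x_n+\lambda(w-x_n))-J(t_n,x_n)}{\lambda}=\frac{J(t,x(t)+\lambda(w-x(t)))-J(t,x(t))}{\lambda}+o(1).
$$

The base point on the right is fixed, so the upper limit is at most $J^+(t,x(t);w-x(t))$. Take the upper limit in (12) and use the lower semicontinuity of $\varphi$. This gives

$$
\langle x'(t)-f(t),w-x(t)\rangle+\varphi(w)-\varphi(x(t))+J^+(t,x(t);w-x(t))+\frac\mu2|w-x(t)|^2\ge0.
$$

Letting $\mu\downarrow0$ proves (4), which is trivial when $\varphi(w)=\infty$. $\square$

We can now prove the main result.

**Theorem 3.6.** *Assume* (Hφ), (HJ1), (HJ2) *and* (HG). *Let $\mathcal S$ be the set of loads $h\in L^2(I,H)$ for which (4) has a solution that is also a relaxed solution. Then:*

(i) *$\mathcal S$ is residual in $L^2(I,H)$.*

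(ii) *For every $h\in L^2(I,H)$ and $\varepsilon>0$ there is $\tilde h\in\mathcal S$ with $\|\tilde h-h\|<\varepsilon$ and $\operatorname{meas}\{t:\tilde h(t)\ne h(t)\}<\varepsilon$.*

*Proof.* Let $\mathcal S_0$ be the projection of the Borel set $\Gamma\cap\bigcap_kW_k$ to $\mathcal H$. By Lemma 3.5, $\mathcal S_0\subset\mathcal S$.

(i) Suppose that $\mathcal S_0$ is not residual. By Theorem 2.4, there are a nonempty open set $D\subset\mathcal H$ and dense open sets $O_k\subset\mathcal H$ with $\mathcal S_0\cap D\cap\bigcap_kO_k=\emptyset$.

The set $\Gamma_k=\Gamma\cap W_k\cap(O_k\times\mathcal C)$ is open in $\Gamma$. We show that it is dense. Given $(h,x)\in\Gamma$ and $\varepsilon>0$, take $\mathcal F$ and $\delta$ from Lemma 3.4. Since $\mathcal F$ is finite, the set $\bigcap_{u\in\mathcal F}(O_k-h-u)$ is dense. It therefore contains some $g$ with $\|g\|<\delta$. Lemma 3.4(ii) gives a pair $(h+u+g,z)\in\Gamma_k$ with $\|u+g\|<2\varepsilon$ and $\|z-x\|_\infty<\varepsilon$, as required.

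The space $\Gamma$ is complete, and $\Gamma\cap(D\times\mathcal C)$ is a nonempty open subset of it. By Baire's theorem, this subset meets $\bigcap_kΓ_k$. The load of a common point lies in $\mathcal S_0\cap D\cap\bigcap_kO_k$, a contradiction.

(ii) Give $\mathcal H\times\mathcal C$ the maximum norm. Choose $p_0=(h^0,z^0)\in\Gamma$ with $h^0=h$, and let $\varepsilon_1=\varepsilon/4$. Given $p_{k-1}$ and $\varepsilon_k$, Lemma 3.4 with $g=0$ yields $p_k=(h^k,z^k)\in\Gamma\cap W_k$ at distance less than $\varepsilon_k$ from $p_{k-1}$, with $\operatorname{meas}\{h^k\ne h^{k-1}\}<\varepsilon_k$. Choose $\varepsilon_{k+1}\le\varepsilon_k/2$ so small that the closed ball of radius $2\varepsilon_{k+1}$ about $p_k$ lies in $W_k$.

The sequence $p_k$ converges to a point of $\Gamma$ that belongs to all these balls. Its load $\tilde h$ lies in $\mathcal S_0$ and satisfies both estimates. $\square$

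We return to systems (1) and (2). Let $H=V_1\times\dots\times V_m$, $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$, and assume the following.

(HA) Each $A_i$ is self-adjoint and generates a compact $C_0$-semigroup, and $x^0\in D((\omega-A)^{1/2})$, where $\omega$ is a number with $A\le\omega$.

(HU) Each $\mathcal U_i$ has a selection $\psi_i(t,x)\in\mathcal U_i(t,x)$ that is measurable in $t$ and continuous in $x$, with $|\psi_i(t,x)|\le g_1(t)+c_1|x|$ for some $g_1\in L^2(I)$ and $c_1>0$.

A *feasible pair* is a pair $(x,u)$ satisfying (2), with $x\in W^{1,2}(I,H)\cap L^2(I,D(A))$ and $u_i\in L^2(I,U_i)$.

**Theorem 3.7.** *Assume* (HA), (HJ1), (HJ2) *and* (HU).

(i) *For a residual set of loads $h\in L^2(I,H)$, system (2) has a feasible pair, and this pair satisfies*

$$
\langle x'(t)-Ax(t)-Bu(t)-h(t),v\rangle+J^+(t,x(t);v)\ge0,\quad\text{a.e. }t\in I,\ \forall v\in H.\tag{23}
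$$

*In particular, under* (HA), (HJ1) *and* (HJ2), *system (1) has a solution for a residual set of loads.*

(ii) *Suppose also that every $B_i$ is surjective. Then, for every load $h$ and every $\varepsilon>0$, there is a pair $(x,u)$ that has all the properties of a feasible pair, except that the relations $u_i(t)\in\mathcal U_i(t,x(t))$ may fail on a set of measure less than $\varepsilon$.*

*Proof.* Put

$$
\varphi(x)=\tfrac12|(\omega-A)^{1/2}x|^2,\qquad G(t,x)=\omega x+B\psi(t,x),
$$

with $\varphi=+\infty$ outside $D((\omega-A)^{1/2})$. The operator $A$ has compact resolvent, so (Hφ) holds. Also $\partial\varphi=\omega-A$, and (HG) holds after enlarging $c_0$.

Let $h\in\mathcal S$, let $x$ be the corresponding solution, and set $u=\psi(\cdot,x)$. Since $x$ is a relaxed solution, $x\in L^2(I,D(A))$. In (4), take $w=x(t)+\lambda v$ with $v\in D(A)$, divide by $\lambda$, and let $\lambda\downarrow0$. The function $J^+(t,x(t);\cdot)$ is positively homogeneous and Lipschitz, so (23) follows for $v\in D(A)$ and then for all $v\in H$.

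If $v$ has only the $i$-th component $v_i$, then $J^+(t,x;v)\le J_i^\circ(t,x;v_i)$. Hence (23) implies the inequalities in (2). The case $\mathcal U_i=\{0\}$ gives (1).

For (ii), let $B^\dagger$ be a bounded right inverse of $B$. Take $\tilde h$ from Theorem 3.6(ii), let $x$ be the solution with load $\tilde h$, and put $u=\psi(\cdot,x)+B^\dagger(\tilde h-h)$. $\square$

**Corollary 3.8.** *Let $\Omega$ be bounded and open, let $x^0\in H_0^1(\Omega,\mathbb R^m)$, and let $j$ be path differentiable and satisfy (6). Then (7) has a solution for a residual set of sources $h\in L^2((0,T)\times\Omega,\mathbb R^m)$.*

*If $j$ is also directionally differentiable, for instance semialgebraic or a difference of convex functions, the solution can be chosen so that $\xi(t,y)$ is a Fréchet subgradient for a.e. $(t,y)$:*

$$
j(x(t,y)+b)\ge j(x(t,y))+\xi(t,y)\cdot b+o(|b|)\quad\text{as }b\to0.
$$

*Proof.* By Lemma 2.6, Theorem 3.7 applies to $J=\int_\Omega j$, with $A_i=\kappa_i\Delta$ under Dirichlet conditions and $B=0$. Put $\xi=h-x'+Ax$. In (23), take $v=\mathbf 1_Sb$ with $S\subset\Omega$ measurable and $b\in\mathbb Q^m$. Fatou's lemma gives

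$$
\int_S\xi(t,y)\cdot b\,dy\le\int_Sj^+(x(t,y);b)\,dy.
$$

Hence, almost everywhere, $\xi\cdot b\le j^+(x;b)$ for all $b\in\mathbb Q^m$, and by continuity for all $b\in\mathbb R^m$. Coordinate directions give $\xi_i\in\partial_ij(x)$. The last assertion follows because the difference quotients of a locally Lipschitz, directionally differentiable function on $\mathbb R^m$ converge uniformly over unit directions. $\square$

**Remark 3.9.** Theorem 3.7 removes hypothesis (3) from Theorems 3.11 and 3.14 of [11] for generic loads, but it does not contain those theorems. For separable potentials, they allow non-self-adjoint generators, arbitrary initial states, measurable dependence on time and upper semicontinuous feedback, and they do not require (HJ2). On the other hand, Theorem 3.6 allows nonlinear principal parts and convex constraints. Potentials that depend on boundary traces are not covered, because $J$ must be Lipschitz on bounded subsets of $H$.

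**Remark 3.10.** Take $H=\mathbb R^m$, $\varphi=0$ and $G=0$, and let $J=j$ be locally Lipschitz, semialgebraic and satisfy (6). For a residual set of loads, Theorem 3.6 gives a curve along which $-x'(t)$ is a Fréchet subgradient of $j-\langle h(t),\cdot\rangle$ for a.e. $t$. By (5), the derivative of this function in the direction $x'(t)$ is $-|x'(t)|^2$. The speed of the curve therefore equals the local slope itself, whereas the curves of [15] are governed by the limiting slope. We make no claim for the particular load $h=0$.

## 4. Nonexistence of Solutions and Feasible Pairs

We first show that the word "residual" cannot be removed from the results of Section 3.

**Theorem 4.1.** *Let $\Omega=(0,\pi)$, $m=2$, $\kappa_1=\kappa_2=1$ and $x^0=0$. There are a globally Lipschitz semialgebraic function $j$ and a source $h\in C^\infty([0,\infty)\times[0,\pi],\mathbb R^2)$ such that (7) has no mild solution on $[0,T]$ for any $T>0$. The same is true of (1) with $J=\int_\Omega j$.*

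*Proof.* On the square $[-\frac12,\frac12]^2$ define

$$
j(r,s)=(1-s)|r|+\min\{|r|,s^2\},
$$

and extend $j$ by composing with the nearest point projection onto the square. In the open square,

$$
\begin{aligned}
&\partial_1j(r,s)\subset\operatorname{sgn}(r)\,[1-s,2-s]\ \text{ if }r\ne0,&&\partial_1j(r,s)=\{2-s\}\ \text{ if }0<r<s^2,\\
&\partial_1j(0,0)=[-1,1],&&\partial_2j(r,s)\subset\{-|r|+2\beta s:0\le\beta\le1\}.
\end{aligned}\tag{24}
$$

Choose $\chi\in C_c^\infty(0,\pi)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. Put

$$
a(t)=\tfrac14e^{-1/t}\sin(1/t),\quad a(0)=0,\qquad h_1(t,y)=\chi(y)(1+a(t)),\qquad h_2=0.
$$

By Lemma 2.1(iii), a mild solution of (1) is a mild solution of (7). Suppose that $(p,q)=(x_1,x_2)$ is such a solution. The functions $h_i-\xi_i$ are bounded by a constant $L$. Hence $p$ and $q$ belong to $W^{1,2}(I,L^2)\cap L^2(I,H^2\cap H_0^1)$, are continuous, and satisfy $|p|,|q|\le Lt$. After decreasing $T$, we may assume that $T\le\frac12$ and $|p|,|q|<\frac12$.

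We use the following comparison principle, obtained by testing with $w^+$. If $w\le0$ on the parabolic boundary and $w_t-w_{yy}\le0$ a.e. on $\{w>0\}$, then $w\le0$.

**Step 1.** *Signs and bounds.*

Applying comparison to $-p$ and $-q$ and using (24), we get $p,q\ge0$. Therefore

$$
p-2q\le q_t-q_{yy}\le p,\qquad p_t-p_{yy}\le a+q\ \text{ on }\{p>0\}.\tag{25}
$$

Let $P(t)$ be the maximum of $p$ over $[0,t]\times[0,\pi]$, and let $\Lambda(t)=\int_0^ta^+$. By (25), $q(t,y)\le tP(t)\le P(t)/2$, and then $P(t)\le\Lambda(t)+P(t)/2$. Thus

$$
p(t,y)\le2\Lambda(t),\qquad q(t,y)\le\Lambda(t).
$$

**Step 2.** *There are times $t_k\downarrow0$ with $p(t_k,\cdot)=0$.*

Let $k$ be large, and put $b_k=1/(2k\pi)$ and $c_k=1/((2k-1)\pi)$. On $[b_k,c_k]$ we have $a\le0$, so $\Lambda=\Lambda(b_k)$ there. The substitution $\sigma=1/t$ shows that the integrals of $|a|$ between consecutive zeros decrease by a factor of at least $e^\pi$ at each step toward $t=0$. Hence

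$$
\Lambda(b_k)\le\frac{e^{-\pi}}{1-e^{-2\pi}}\int_{b_k}^{c_k}|a|<\frac1{20}\int_{b_k}^{c_k}|a|.
$$

The function $M(t)=2\Lambda(b_k)+\int_{b_k}^t(a+\Lambda(b_k))$ therefore has a first zero $t_k\in(b_k,c_k)$. By (25) and comparison, $p\le M$ on $[b_k,t_k]$. So $p(t_k,\cdot)=0$.

**Step 3.** *If $p\not\equiv0$ for $t\in[0,t_k]$, then $p\equiv0$ for $t\in[t_k,T]$.*

By (25),

$$
q(t)\ge\int_0^te^{-2(t-s)}e^{(t-s)\Delta}p(s)\,ds.
$$

The heat kernel is positive and $q$ is continuous. Hence $q\ge c$ on $[t_k,T]\times\operatorname{supp}\chi$ for some $c>0$.

Suppose that $p(t_*,\cdot)=0$ for some $t_*\in[t_k,T)$. Then $p\le L(t-t_*)<c^2$ as long as $t_*\le t<t_*+c^2/L$. During this period, consider a point where $p>0$. If $y\in\operatorname{supp}\chi$, (24) gives $h_1-\xi_1\le\frac54-\frac32<0$. Otherwise it gives $h_1-\xi_1\le-\frac12$. By comparison, $p=0$ throughout the period. Starting from $t_*=t_k$ and repeating finitely many times proves the claim.

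**Step 4.** *Conclusion.*

Either $p\equiv0$ on $[0,t_k]$ for some $k$, or Step 3 applies for all large $k$. In both cases $p\equiv0$ on some interval $[0,T_1]$ with $T_1>0$. Then $q\equiv0$ there by Step 1, and so $h_1=\xi_1\in\partial_1j(0,0)=[-1,1]$ a.e. This is impossible, because $h_1>1$ whenever $a(t)>0$ and $y\in[1,2]$. $\square$

The argument follows the pattern of Yablo's paradox [25]: the first component must become active in a period exactly when it has been inactive in all earlier periods, and there is no first period. Theorem 4.1 also shows that Theorem 3.11 of [11] becomes false if (3) is simply deleted.

Next we show that (HJ2) cannot be omitted.

**Theorem 4.2.** *Let $V_1=V_2=\mathbb R$, $A_1=A_2=0$ and $T=1$. For every $R>0$ there is a globally Lipschitz function $J:\mathbb R\times\mathbb R^2\to\mathbb R$ such that (1) has no absolutely continuous solution whenever $|x^0|+\|h\|_{L^1}\le R$.*

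*Proof.* Replacing $J(t,x)$ by $\lambda^2J(t,x/\lambda)$ multiplies solutions and loads by $\lambda$. It is therefore enough to find one $R>0$. We construct shrinking barriers that carry every trajectory to the origin, where it cannot rest.

**Step 1.** *One barrier.*

Let $N(x)=(x_1^2+x_1x_2+x_2^2)^{1/2}$ and $N_2=\partial N/\partial x_2$. Away from the origin, $|\nabla N|\le2$, and $N_2=\pm\frac12$ where $x_2=0$. For $\Psi_0=x_2N_2+Mx_2^2(N-1)$, we have on the ellipse $\{N=1\}$

$$
\nabla\Psi_0\cdot\nabla N=N_2^2+x_2\nabla N_2\cdot\nabla N+Mx_2^2|\nabla N|^2.
$$

This is positive on the whole ellipse if $M$ is large. Multiply $\Psi_0$ by a cutoff equal to one near the ellipse and by a large constant. We obtain a smooth function $\Psi$ supported in $\{|N-1|\le\frac1{50}\}$ and a number $\delta\in(0,\frac1{50})$ such that

$$
\Psi(x_1,0)=0,\qquad\big((1,0)+\nabla\Psi\big)\cdot\nabla N\ge1\ \text{ on }\{1\le N\le1+\delta\}.\tag{26}
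$$

**Step 2.** *The potential.*

For a dyadic rational $r>0$, let $k(r)$ be the least integer $k\ge0$ with $2^kr\in\mathbb Z$. Put $\omega(s)=\min\{1,(21-s)^+\}$ and define

$$
P_r(t,x)=\omega\big(2^{k(r)}(r-t)\big)\,(r-t)\,\Psi\Big(\frac x{r-t}\Big)\ \text{ for }t<r,\qquad P_r(t,x)=0\ \text{ for }t\ge r.
$$

These functions have a common Lipschitz constant in $(t,x)$.

Call $r$ *active* at time $t$ if $0<r-t<21\cdot2^{-k(r)}$. If $r<r'$ are both active, then

$$
r'-r\ge\min\{2^{-k(r)},2^{-k(r')}\}>(r-t)/21.
$$

Since $\frac{22}{21}>\frac{51}{49}$, the supports of the functions $P_r(t,\cdot)$ are pairwise disjoint and locally finite outside the origin. Set

$$
J(t,x)=x_1+\sum_rP_r(t,x).
$$

At any two points, at most two terms of the sum are nonzero, so $J$ is globally Lipschitz. The function $J(t,\cdot)$ is smooth outside the origin. Also $J(t,x_1,0)=x_1$, so $\partial_1J(t,0)=\{1\}$.

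If $x$ solves (1), then (26) gives, for a.e. $s$,

$$
\frac d{ds}N(x(s))\le-1+2|h(s)|\quad\text{whenever}\quad0<r-s\le20\cdot2^{-k(r)},\quad1\le\frac{N(x(s))}{r-s}\le1+\delta.\tag{27}
$$

**Step 3.** *Nonexistence.*

Put $\varepsilon=\delta/40$. Suppose that $x$ solves (1) with $N(x^0)\le\frac14$ and $\|h\|_{L^1}<\varepsilon/4$. Let $Z$ be the set of $t\in[\frac12,1]$ such that

$$
\int_s^t|h|\le\varepsilon(t-s)\quad\text{for all }s\in[0,t].
$$

By the Hardy–Littlewood maximal inequality, $[\frac12,1]\setminus Z$ has measure at most $2\|h\|_{L^1}/\varepsilon<\frac12$. So $Z$ has positive measure.

Fix $t\in Z$ and $0<d\le t$. We claim that

$$
N(x(t-d))\le d/2\quad\Longrightarrow\quad N(x(t-d/2))\le d/4.\tag{28}
$$

Choose $k$ with $d/32<2^{-k}\le d/16$, and choose $r\in2^{-k}\mathbb Z$ with $9d/16\le r-(t-d)\le10d/16$. For $s\in[t-d,t-d/2]$ we then have $d/16\le r-s\le20\cdot2^{-k(r)}$.

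The function $\nu(s)=N(x(s))-(r-s)$ is negative at $s=t-d$. By (27), $\nu'\le2|h|$ wherever $0\le\nu\le\delta d/16$. Since $2\int_{t-d}^t|h|\le\delta d/20$, it cannot reach the level $\delta d/16$. Hence $N(x(t-d/2))\le d/8+\delta d/16\le d/4$, which proves (28).

Iterating (28) from $d=t$ gives $x(t)=0$ for all $t\in Z$. Thus $x'=0$ a.e. on $Z$, and the first inequality of (1) forces $h_1=1$ a.e. on $Z$. But $|h|\le\varepsilon$ a.e. on $Z$ by Lebesgue's differentiation theorem. This is a contradiction. $\square$

Finally, (HU) cannot be replaced by upper semicontinuity of the feedback, even for a piecewise affine potential. Let $\operatorname{Sgn}$ be the sign multimap, with $\operatorname{Sgn}(0)=[-1,1]$.

**Theorem 4.3.** *Let $V_i=U_i=\mathbb R$, $A_i=0$ and $B_i=1$ for $i=1,2$, and let $T=1$. Put*

$$
J(x)=x_1+2\min\{|x_1|,2|x_2|\},\qquad\mathcal U_1=\{0\},\qquad\mathcal U_2(x)=-8\operatorname{Sgn}(x_2-x_1).
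$$

*Then (2) has no feasible pair if $|x_1^0|+4|x_2^0-x_1^0|+7\|h\|_{L^1}<1$.*

*Proof.* Let $(x,u)$ be feasible, and put $d=x_2-x_1$ and $\mathcal V=|x_1|+4|d|$. We show that $\mathcal V'\le-1+7|h|$ almost everywhere.

We have $\partial_1J\subset[-3,3]$ and $\partial_2J\subset[-4,4]$. On $\{d\ne0\}$ it follows that $|d|'\le-1+|h_1|+|h_2|$ and $|x_1|'\le3+|h_1|$. Hence $\mathcal V'\le-1+5|h_1|+4|h_2|\le-1+7|h|$ there.

On $\{d=0\}$ we have $|d|'=0$ a.e. If also $x_1\ne0$, then $\partial_1J(x)=\{1+2\operatorname{sgn}x_1\}$, so $|x_1|'\le-1+|h_1|$. On $\{x=0\}$ we have $x_1'=0$ a.e. and $\partial_1J(0)=\{1\}$. Thus $h_1=1$ a.e. on that set, and again $|x_1|'\le-1+|h_1|$.

Integration over $[0,1]$ gives $0\le\mathcal V(1)\le\mathcal V(0)-1+7\|h\|_{L^1}<0$, a contradiction. $\square$

**Remark 4.4.** The feedback in Theorem 4.3 is bounded and upper semicontinuous with compact convex values. All hypotheses of Theorem 3.14 of [11] other than (3) therefore hold. Without (3), that theorem fails on a whole neighborhood of the zero load and the zero initial state.
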